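# Cardinality Bundling under Single Crossing by Deletion and Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Wu, Tawarmalani and Kannan on cardinality bundling. If each of $I$ consumers buys at most one of $J$ bundle sizes, and reservation prices have the Spence-Mirrlees Single Crossing Property (SCP), then the pricing problem reduces to a linear program and can be solved in $O(IJ)$ time. The proof rests on one observation: the vendor can either ignore the lowest consumer or sell the first unit to everybody at her reservation price. Either choice leaves a smaller problem of the same kind. The resulting recursion is the algorithm, and its table gives an optimal dual solution in closed form. For sizes in $[0,Y]$, with SCP and with $\beta$-Lipschitz reservation prices and costs, we show that a grid of mesh $k$ loses at most $2I\beta k$ in profit, in place of $I(2I+1)\beta k$.

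## 1 Introduction

A vendor who uses *cardinality bundling* (CB) posts one price for each bundle size and lets the buyer choose the contents. Hitt and Chen (2005) studied the pricing problem for consumers ordered by SCP. Wu, Tawarmalani and Kannan (2019), henceforth WTK, showed that the rule proposed there can fail, and solved the problem exactly.[^1] Their main result is that the problem is equivalent to a linear program whose dual can be solved in $O(IJ)$ time (their Theorem 10, with Propositions 7 and 9). Their proof establishes monotonicity of prices and allocations, identifies the binding incentive constraints, eliminates the prices, proves total unimodularity, and dualizes.

Shorter routes are available. Kannan et al. (2013) formulate the problem as a shortest path, and Günlük (2008) gives a dynamic program for item pricing with Monge valuations. The shortest earlier argument we know is the standard one from screening theory (Spence, 1980; Maskin and Riley, 1984; for finite types see also Lovejoy, 2006, and Vohra, 2011). Applied to CB, it has four steps:

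1. Show that the allocation may be taken to be monotone in the type.
2. Telescope the adjacent incentive constraints to bound the profit by a function of the allocation.
3. Find prices that attain this bound and satisfy all the other constraints.
4. Derive a dynamic program that maximizes the bound over monotone allocations.

The demand profile, or upgrades, method (Wilson, 1993; Johnson and Myatt, 2003) instead prices each successive unit in a separate market. It needs the separate solutions to be compatible, which SCP alone does not ensure. Chade et al. (2026) and Yang (2026) give recent sufficient conditions for its validity.

We replace steps 1, 2 and 4 with a single inequality between the optimal profits of three pricing problems (Proposition 2). Its proof looks at the purchase of the lowest consumer and lowers at most one price. It does not sort the allocation, sum incentive constraints, or use virtual values. Step 3 becomes a sign check (Proposition 3), for which we borrow unit-by-unit prices from the demand profile method. These two propositions give the algorithm, and one substitution then gives WTK's linear programming statement.

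The closest precursor we know is WTK's informal Equation (9), which fixes the first consumer's bundle and removes her. They motivate it through their monotonicity proposition and then prove the theorem by the route described above. Thus the recursive structure is not new. Our contribution is its direct proof from the pricing problem, together with a sharper bound for continuous sizes.

[^1]: Statement numbers and quoted bounds refer to the manuscript version of WTK. For the journal version, and for Kannan et al. (2013), Günlük (2008), Lovejoy (2006) and Chade et al. (2026), we rely on the abstracts and have not compared proofs.

## 2 Discrete Sizes: Model and Analysis

There are Consumers $1,\dots,I$ and Bundles $0,\dots,J$, indexed by size. Bundle $j$ costs the vendor $c_j$ and has price $p_j$. Consumer $i$'s willingness-to-pay (WTP) for it is $w_{ij}$, and $w_{i0}=c_0=p_0=0$. Throughout this section we assume SCP:
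$$w_{ij}-w_{ij'}\ \text{ is non-decreasing in } i \text{ whenever } j>j'. \tag{1}$$
WTK also take WTP to be non-negative and non-decreasing in $j$. We need neither condition.

It is convenient to subtract costs. Write $s_{ij}=w_{ij}-c_j$ for the net WTP and $q_j=p_j-c_j$ for the margin, so that the consumer's surplus is $s_{ij}-q_j$. If $j_i$ denotes the bundle that Consumer $i$ buys, the vendor solves
$$\mathrm{CBP1}:\quad \max_{q,\;j_1,\dots,j_I}\ \sum_{i=1}^I q_{j_i}\qquad \text{s.t.}\quad q_0=0,\qquad s_{ij_i}-q_{j_i}\ge s_{ij}-q_j\quad\forall i,j.$$
This is WTK's problem of the same name. As there, ties are resolved in the vendor's favor.

Let $d_{ij}=s_{ij}-s_{i,j-1}$ be Consumer $i$'s net WTP for the $j$th unit. An instance is an $I\times J$ matrix $D=(d_{ij})$, and SCP says that its columns are non-decreasing. Let $\Pi(D)$ be the supremum of the profit in CBP1, with $\Pi(D)=0$ if $D$ has no rows or no columns.

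**Example 1** *WTK's counterexample to the rule of Hitt and Chen (their Example 2) has zero costs and*
$$D=\begin{pmatrix}26&21&11&4\\36&26&15&6\\58&33&22&10\\100&80&41&19\end{pmatrix}.$$
*Treated as separate markets, the first unit would be sold to Consumers 3 and 4 only, and the second to all four consumers. This is impossible, because a buyer of the second unit must also buy the first.*

### 2.1 A Property of the Optimal Profit

An instance can be made smaller in two ways, both of which preserve SCP. We borrow their names from graph theory.

- *Deletion* removes Consumer 1. Its matrix $D_{\rm del}$ is $D$ without the first row.
- *Contraction* gives every consumer one unit, so that Bundle 1 takes the role of the empty bundle and the net WTPs become $s_{ij}-s_{i1}$ for $j\ge1$. Its matrix $D_{\rm con}$ is $D$ without the first column.

All proofs appear in the appendix.

**Proposition 2** *Under SCP, if $I,J\ge1$, then*
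$$\Pi(D)\le\max\{\Pi(D_{\rm del}),\ I d_{11}+\Pi(D_{\rm con})\}. \tag{2}$$

If Consumer 1 brings no profit, she can be deleted. Otherwise her bundle is acceptable to everybody, so everybody can be made to buy at least one unit.

### 2.2 Solving the Problem

We first read (2) as a pricing procedure, and then recover the linear programs from it.

#### 2.2.1 From the Inequality to an Algorithm

Put $n_i=I-i+1$. In *state* $(i,j)$, the $n_i$ Consumers $i,\dots,I$ remain, and each holds $j$ units. A *run* starts in state $(1,0)$ with $q_0=0$ and repeatedly makes one of two moves.

- **Release** Consumer $i$. Set $j_i=j$ and go to $(i+1,j)$. The reward is $0$.
- **Sell** the next unit to all who remain, if $j<J$. Set $q_{j+1}=q_j+d_{i,j+1}$ and go to $(i,j+1)$. The reward is $n_id_{i,j+1}$.

The run ends when Consumer $I$ is released. Any units $j>j_I$ are then priced by $q_j=q_{j-1}+d_{Ij}$.

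**Proposition 3** *Under SCP, every run produces a feasible solution of CBP1 whose profit is the total reward of the run.*

Define $F_{I+1,j}=F_{iJ}=0$ and, for $1\le i\le I$ and $0\le j<J$,
$$F_{ij}=\max\{F_{i+1,j},\ n_id_{i,j+1}+F_{i,j+1}\}. \tag{3}$$

**Theorem 4** *Under SCP, the optimal profit of CBP1 is $F_{10}$. Optimal prices and an optimal allocation can be computed with $O(IJ)$ arithmetic operations and comparisons.*

Applying the theorem to $D$, $D_{\rm del}$ and $D_{\rm con}$ shows that (2) is an equality.

Table 1: $F_{ij}$ for Example 1

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| $i=1$ | 256 | 149 | 65 | 20 | 0 |
| $i=2$ | 256 | 143 | 65 | 20 | 0 |
| $i=3$ | 256 | 140 | 64 | 20 | 0 |
| $i=4$ | 240 | 140 | 60 | 19 | 0 |

In Example 1, the best run releases Consumers 1 and 2, sells one unit, releases Consumer 3, and sells the other units to Consumer 4. The prices are $58,138,179,198$, and the profit is $58+198=256$.

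#### 2.2.2 The Linear Programs

Set $s_{I+1,j}=s_{Ij}$, note that $n_{I+1}=0$, and define
$$f_{ij}=n_is_{ij}-n_{i+1}s_{i+1,j}.$$
This is the usual virtual surplus, written $v_{ij}-c_j$ by WTK. Runs correspond one-to-one to sequences $0=j_0\le j_1\le\dots\le j_I\le J$. Since $s_{10}=0$, the reward of a run is
$$\sum_{i=1}^I n_i\,(s_{ij_i}-s_{ij_{i-1}})=\sum_{i=1}^I f_{ij_i}. \tag{4}$$

WTK's three reformulations follow. The variables $x_{ij}$ and $a_{ij}$ are indexed by $1\le i\le I$ and $0\le j\le J$, and are read as zero outside this range.
$$\begin{aligned}
\mathrm{CBP2}:\quad&\max\ \sum_{i,j}f_{ij}x_{ij}\\
&\text{s.t. }\ \sum_jx_{ij}=1,\qquad \sum_{m\ge j}x_{im}\le\sum_{m\ge j}x_{i+1,m}\ \ (i<I),\qquad x_{ij}\in\{0,1\}.\\[6pt]
\mathrm{CBP2a}:\quad&\max\ \sum_{i,j}f_{ij}x_{ij}\\
&\text{s.t. }\ a_{ij}-a_{i,j+1}+x_{ij}-x_{i+1,j}=\begin{cases}1&\text{if }(i,j)=(I,J),\\0&\text{otherwise,}\end{cases}\qquad a,x\ge0.\\[6pt]
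\mathrm{CBP2d}:\quad&\min\ l_{IJ}\\
&\text{s.t. }\ l_{ij}\ge l_{i,j-1}\ \ (0\le i\le I,\ 1\le j\le J),\\
&\phantom{\text{s.t. }}\ l_{ij}\ge l_{i-1,j}+f_{ij}\ \ (1\le i\le I,\ 0\le j\le J),\qquad l_{00}=0.
\end{aligned}$$

**Theorem 5** *Assume SCP. The variables $l_{0j}$ of CBP2d may be fixed at zero, and CBP2d is then the dual of CBP2a. The problems CBP1, CBP2, CBP2a and CBP2d all have value $F_{10}$, and each can be solved in $O(IJ)$ time. Every optimal allocation of CBP2, priced by its run, is optimal for CBP1. An optimal solution of CBP2d is*
$$l_{ij}=F_{10}-F_{i+1,j}-n_{i+1}s_{i+1,j}. \tag{5}$$

The prices of a run satisfy $p_{j_i}-p_{j_{i-1}}=w_{ij_i}-w_{ij_{i-1}}$, which is WTK's price formula for the bundles that are sold. WTK give an unsold non-empty bundle the price of the next larger sold bundle, or a prohibitive price if there is none. With their non-decreasing WTP this is also feasible, since the unsold bundle is then dominated by that larger bundle or by Bundle 0. Theorems 4 and 5 therefore give their main result in full.

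## 3 Continuous Sizes: Model and Analysis

Now let sizes range over $[0,Y]$, where $Y>0$. The WTP functions $w_i$ and the cost function $c$ vanish at $0$. Here SCP means that $w_{i+1}-w_i$ is non-decreasing for each $i<I$. With $s_i=w_i-c$, the vendor chooses a margin function $q$ and purchases $y_i\in[0,Y]$:
$$\Pi^c=\sup\Big\{\sum_{i=1}^Iq(y_i)\ \Big|\ q(0)=0,\quad s_i(y_i)-q(y_i)\ge s_i(y)-q(y)\ \ \forall i,\ \forall y\in[0,Y]\Big\}.$$

### 3.1 Earlier Work

This is the quantity discount problem of Spence (1980). WTK observe that its first-order conditions need not single out a global optimum. They solve the piecewise linear case exactly through a convex hull description (their Theorem 16). For $\beta$-Lipschitz data, they perturb the prices to show that interpolation on a grid of mesh $k$ loses at most $I(2I+1)\beta k$ (their Theorem 18). Accuracy $\epsilon$ then takes $O(I^3\beta Y/\epsilon+I)$ time.

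### 3.2 Reformulation and Grid Approximation

As before, put $s_{I+1}=s_I$ and
$$f_i=n_is_i-n_{i+1}s_{i+1}=s_i-(I-i)(s_{i+1}-s_i). \tag{6}$$
The following reformulation is due to Spence and WTK. We derive it from Theorem 4.

**Proposition 6** *Under SCP,*
$$\Pi^c=\sup\Big\{\sum_{i=1}^If_i(y_i)\ \Big|\ 0=y_0\le y_1\le\dots\le y_I\le Y\Big\}.$$
*Each such sequence is feasible, with profit $\sum_if_i(y_i)$, for the margin function given by $q(0)=0$ and*
$$q(y)=q(y_{i-1})+s_i(y)-s_i(y_{i-1})\qquad(y_{i-1}\le y\le y_i), \tag{7}$$
*where the last interval is extended to $Y$.*

Fix a grid $K=\{0=z_0<\dots<z_J=Y\}$. Let $\Pi^K$ be the value of the continuous problem when $w_i$ and $c$ are replaced by their piecewise linear interpolants on $K$. We count a function evaluation as one operation.

**Theorem 7** *Assume SCP.*

*(a) $\Pi^K$ equals the optimal profit of the discrete problem with sizes in $K$. In particular, if $w_i$ and $c$ are linear between consecutive grid points, then an optimal solution with all purchases in $K$ can be found in $O(IJ)$ time.*

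*(b) If $w_i$ and $c$ are $\beta$-Lipschitz, with $\beta>0$, and consecutive grid points are at most $k$ apart, then*
$$\Pi^K\le\Pi^c\le\Pi^K+2I\beta k.$$
*Hence, for any $\epsilon>0$, a feasible solution with profit at least $\Pi^c-\epsilon$ can be found in $O(I^2\beta Y/\epsilon+I)$ time.*

Part (b) saves a factor of order $I$ because rounding a purchase *down* can only reduce the term subtracted in (6). The order $I\beta k$ of the error cannot be improved. To see this, take $Y=k$, $K=\{0,k\}$, $c(y)=\beta\max\{0,y-k/2\}$, and $w_i(y)=\beta\min\{y,k/2\}$ for all $i$. Then $\Pi^K=0$ and $\Pi^c=I\beta k/2$.

## 4 Conclusion

Under SCP, with one purchase per consumer, a CB instance reduces to two smaller ones, obtained by removing the first row or the first column of its matrix of marginal values. This fact and a sign check prove that the problem can be solved in $O(IJ)$ time. WTK's linear programming formulations follow from the same table without total unimodularity. Their exact and approximate solutions of the continuous problem follow by rounding, with a smaller error bound.

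# Appendix

## A Proofs

### A.1 Proof of Proposition 2

**Proof.** Take any feasible solution, and let $b$ be the bundle that Consumer 1 buys. If $q_b\le0$, removing her leaves a feasible solution for $D_{\rm del}$ with no less profit.

Suppose that $q_b>0$, so that $b\ge1$. Her surplus is non-negative, so $q_b\le s_{1b}$. Together with SCP, this gives, for every $i$,
$$s_{ib}-q_b\ \ge\ s_{ib}-s_{1b}\ \ge\ s_{i1}-d_{11}\ \ge\ 0. \tag{8}$$
By (8), anyone who buys Bundle 0 can be moved to Bundle $b$, which raises the profit. If $q_1>d_{11}$, then (8) shows that nobody buys Bundle 1, and also that lowering $q_1$ to $d_{11}$ leaves every choice optimal. We may therefore assume that all $j_i\ge1$ and that $q_1\le d_{11}$.

The same choices, with margins $q_j-q_1$ for $j\ge1$, are feasible for $D_{\rm con}$, because all the surpluses of a given consumer shift by the same constant. Hence
$$\sum_iq_{j_i}=Iq_1+\sum_i(q_{j_i}-q_1)\le Id_{11}+\Pi(D_{\rm con}).\qquad\blacksquare$$

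### A.2 Proof of Proposition 3

**Proof.** Each unit $j$ is priced by $q_j-q_{j-1}=d_{hj}$ for some consumer $h$, so it changes Consumer $i$'s surplus by $d_{ij}-d_{hj}$. If $j\le j_i$, the unit was priced before her release, so $h\le i$ and the change is non-negative. If $j>j_i$, then $h\ge i$ and the change is non-positive. Thus $j_i$ maximizes her surplus. A unit sold in state $(i,j)$ is bought by exactly the $n_i$ remaining consumers, so the profit is the total reward. ∎

### A.3 Proof of Theorem 4

**Proof.** Let $D^{ij}$ consist of rows $i,\dots,I$ and columns $j+1,\dots,J$ of $D$. Proposition 2 and backward induction on $i+j$ give $\Pi(D^{ij})\le F_{ij}$. In particular, $\Pi(D)\le F_{10}$.

Consider a run that always makes a move attaining the maximum in (3), and releases whenever $j=J$. Its reward is $F_{10}$, so by Proposition 3 it produces an optimal solution. The table takes $O(IJ)$ operations, and the run takes $O(I+J)$. ∎

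### A.4 Proof of Theorem 5

**Proof.** The feasible points of CBP2 encode exactly the non-decreasing allocations, with $x_{ij}=1$ when $j=j_i$. By (4) and Proposition 3, the objective is the profit of the corresponding run. The best run earns $F_{10}$ by A.3, which proves the claims about CBP2.

Any feasible $x$ of CBP2 extends to a feasible point of CBP2a through
$$a_{ij}=\sum_{m\ge j}(x_{i+1,m}-x_{im})\quad(i<I),\qquad a_{Ij}=1-\sum_{m\ge j}x_{Im}.$$
So CBP2a has a feasible point of value $F_{10}$.

Give equation $(i,j)$ of CBP2a the multiplier $l_{ij}$, and put $l_{0j}=0$. The dual objective is $l_{IJ}$. The column of $x_{ij}$ gives $l_{ij}\ge l_{i-1,j}+f_{ij}$, and the column of $a_{ij}$ with $j\ge1$ gives $l_{ij}\ge l_{i,j-1}$. The column of $a_{i0}$ gives $l_{i0}\ge0$, which is redundant because $f_{i0}=0$. In CBP2d the variables $l_{0j}$ are non-negative, and resetting them to zero preserves feasibility and the objective. This proves the duality statement.

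Now define $l$ by (5). Then $l_{00}=0$, and $l_{Ij}=F_{10}$ for all $j$. By the definition of $F$,
$$\begin{aligned}
l_{ij}-l_{i,j-1}&=F_{i+1,j-1}-F_{i+1,j}-n_{i+1}d_{i+1,j}\ \ge0&&(i<I,\ j\ge1),\\
l_{ij}-l_{i-1,j}-f_{ij}&=F_{ij}-F_{i+1,j}\ \ge0&&(i\ge1).
\end{aligned}$$
Thus $l$ is feasible with value $F_{10}$. By weak duality, both linear programming solutions are optimal. Both are obtained from the table and the best run in $O(IJ)$ operations. ∎

### A.5 Proof of Proposition 6

**Proof.** Restrict any feasible solution to the finite set consisting of $0$ and the sizes bought. This gives a feasible solution of a discrete instance with SCP. By A.3 and (4), its profit is at most $\sum_if_i(y_i')$ for some non-decreasing sequence $y'$ in that set.

Conversely, take a non-decreasing sequence and define $q$ by (7). On the $h$th interval, $s_i-q$ differs from $s_i-s_h$ by a constant. It is therefore non-decreasing there if $h\le i$, and non-increasing if $h\ge i$. So $y_i$ maximizes $s_i-q$ on $[0,Y]$. As in (4), the profit is
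$$\sum_iq(y_i)=\sum_in_i\big(s_i(y_i)-s_i(y_{i-1})\big)=\sum_if_i(y_i).\qquad\blacksquare$$

### A.6 Proof of Theorem 7

**Proof.** Let $V$ be the maximum of $\sum_if_i(y_i)$ over non-decreasing sequences in $K$. By A.3 and (4), $V$ is the discrete optimum, and a maximizing sequence can be found in $O(IJ)$ time.

(a) Interpolation is linear and preserves monotonicity. Hence the interpolated instance satisfies SCP, and its functions (6) are the interpolants $\hat f_i$ of the $f_i$. Proposition 6 gives $\Pi^K\ge V$, and (7) supplies prices that earn $V$.

For the reverse inequality we use the standard device of rounding with a common random threshold (see Bertsimas et al., 1999). Let $U$ be uniform on $(0,1)$. For $y\in[z_j,z_{j+1}]$, put $\rho(y)=z_{j+1}$ if $y>z_j+U(z_{j+1}-z_j)$, and $\rho(y)=z_j$ otherwise. The map $\rho$ is non-decreasing, and $\mathbb E f_i(\rho(y))=\hat f_i(y)$. Every non-decreasing sequence in $[0,Y]$ therefore satisfies
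$$\sum_i\hat f_i(y_i)=\mathbb E\sum_if_i(\rho(y_i))\le V.$$
Proposition 6 now gives $\Pi^K\le V$.

(b) By Proposition 6, a maximizing sequence in $K$, priced by (7), earns $V=\Pi^K$ in the original problem. Thus $\Pi^K\le\Pi^c$.

Given any non-decreasing sequence in $[0,Y]$, round each $y_i$ down to the nearest grid point $y_i'$. This preserves the order. Since $s_{i+1}-s_i$ is non-decreasing, (6) gives
$$f_i(y_i)-f_i(y_i')\le s_i(y_i)-s_i(y_i')\le2\beta k.$$
Summing over $i$ and applying Proposition 6 yields $\Pi^c\le V+2I\beta k$. Finally, take $k=\epsilon/(2I\beta)$ and a uniform grid with $J=\lceil Y/k\rceil$. The running time is $O(IJ)=O(I^2\beta Y/\epsilon+I)$. ∎

## References

Bertsimas, D., C. Teo, and R. Vohra (1999). On dependent randomized rounding algorithms. *Operations Research Letters 24*(3), 105–114.

Chade, H., V. Marone, A. Starc, and J. Swinkels (2026). Multidimensional screening for quality with an application to health insurance. Cowles Foundation Discussion Paper 2541.

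Günlük, O. (2008). A pricing problem under Monge property. *Discrete Optimization 5*(2), 328–336. Also IBM Research Report RC23823 (2005).

Hitt, L. and P. Chen (2005). Bundling with customer self-selection: A simple approach to bundling low-marginal-cost goods. *Management Science 51*(10), 1481–1493.

Johnson, J. P. and D. P. Myatt (2003). Multiproduct quality competition: Fighting brands and product line pruning. *American Economic Review 93*(3), 748–774.

Kannan, K. N., M. Tawarmalani, and J. Wu (2013). Cardinality bundles for Spence-Mirrlees reservation prices. Krannert Working Paper 1276, Purdue University.

Lovejoy, W. S. (2006). Optimal mechanisms with finite agent types. *Management Science 52*(5), 788–803.

Maskin, E. and J. Riley (1984). Monopoly with incomplete information. *RAND Journal of Economics 15*(2), 171–196.

Spence, M. (1980). Multi-product quantity-dependent prices and profitability constraints. *Review of Economic Studies 47*(5), 821–841.

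Vohra, R. V. (2011). *Mechanism Design: A Linear Programming Approach*. Cambridge University Press.

Wilson, R. B. (1993). *Nonlinear Pricing*. Oxford University Press.

Wu, J., M. Tawarmalani, and K. N. Kannan (2019). Cardinality bundling with Spence-Mirrlees reservation prices. *Management Science 65*(4), 1891–1908.

Yang, F. (2026). Screening frontiers. arXiv:2602.20087.
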